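# Choosing the Panel with Hindsight: Sharp Limits for Tests of Factor-Augmented Forecasts with Weaker Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-sample tests for factor-augmented regressions treat the panel of predictors as given, although it is usually assembled by someone who has seen the evaluation period. We let the series be selected or reweighted after all data are observed, provided that a fixed fraction of the factor signal is retained. We assume a known number of factors, homoskedastic one-step forecast errors, and moment and rate conditions. Under the null, the search then changes the cumulative loss of a recursive principal components forecast by at most the order of an explicit index $\Xi$ of the loadings. The tests of Pitarakis (2023, 2025) keep their size and local power without any correction when $\Xi=o(\sqrt T)$. With one factor and independent Gaussian idiosyncratics, this condition is also necessary for correct size, for every pattern of bounded loadings. When $N\asymp T$ and the factor has strength $N^\alpha$, it reads $\alpha>1/2$ for dense loadings and $\alpha>1/4$ for sparse ones. Finally, in a Gaussian one-factor model with many small loadings, none much larger than the typical one, we find the exact boundary below which no test can distinguish selection from genuine predictability.

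**Keywords:** *Forecast Accuracy, Factor-Augmented Regressions, Weak Loadings, Data Snooping*

## 1 Introduction

An out-of-sample comparison is persuasive because each forecast uses only past information. For factor-augmented forecasts, researchers respect this principle by re-estimating the Principal Components (PC) at every forecast origin. The list of series in the panel, however, is typically drawn up once, at the end of the sample. Series are added, dropped and rescaled, and successful panels are passed on to later studies. Panel composition can matter a great deal for forecast performance (Boivin and Ng, 2006; Bai and Ng, 2008). We ask how much of a reported gain it can manufacture.

Existing tests hold the panel fixed. Gonçalves, McCracken and Perron (2017) justify the nested comparisons of Clark and McCracken (2001) with strong estimated factors. Pitarakis (2023, 2025) obtains standard normal statistics by weighting the two loss sequences differently over time, at the cost of detecting only alternatives of order $T^{-1/4}$. Margaritella and Stauskas (2024), henceforth MS, extend these statistics to recursive PC under the weaker loadings of Bai and Ng (2023), with strength $N^\alpha$ and $\alpha>1/2$. Morico and Stauskas (2025) treat cross-section averages, and Gonzalo and Pitarakis (2024) aggregate comparisons over many observed predictors.

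Corrections for data snooping, in turn, work with a fixed, disclosed list of models (White, 2000; Inoue and Kilian, 2004; Hansen, 2005; Clark and McCracken, 2012). A panel of $N$ series has $2^N$ sub-panels, and the reader usually sees one of them. Freedman (1983), Lo and MacKinlay (1990) and Novy-Marx (2015) show that selecting many noisy variables and then combining them can create spurious significance. That mechanism is also at work here. To our knowledge, neither its magnitude for recursive PC nor the limit it places on testing factor predictability has been determined.

We make three contributions. Throughout, the number of factors is known, and the chosen panel must retain a fixed fraction of the factor signal.

First, we bound the effect of the search by an index $\Xi$. With one factor it equals

$$\Xi=\left(\frac{\sum_i|\lambda_i|+N/\sqrt T}{\sum_i\lambda_i^2}\right)^2 .$$

Under Assumptions A.1–A.5 below, if $\Xi=o(\sqrt T)$, all the statistics studied by MS are equivalent to their observed-factor versions simultaneously over all admissible panels (Theorem 1). The search need not be disclosed or corrected for.

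Second, with one factor and independent Gaussian idiosyncratics, the order $\Xi$ is attained whenever it diverges, whatever the pattern of loadings (Theorem 2). The tests therefore survive the search if and only if $\Xi=o(\sqrt T)$. Loadings that are weak because they are small and loadings that are weak because they are sparse have different thresholds.

Third, we consider arbitrary tests based on the reported panel, in a Gaussian one-factor model with many small loadings (Assumption A.6). Below an explicit boundary, deleting series from a panel with no predictive content produces data that are asymptotically indistinguishable from an honest panel with a predictive factor. Above it, the two can be separated (Theorem 3). For dense loadings and $N\asymp T$, no test can both withstand the search and detect $T^{-1/4}$ alternatives once $\alpha<1/2$.

The main technical obstacle is that a panel chosen with hindsight makes the forecasts depend on future errors, so martingale bounds do not apply to them. We instead expand the whole path of recursive PC weights, uniformly over panels, using the dyadic arguments of Rademacher–Menshov and Young (1936). Theorem 3 reduces panel selection to a biased sampling problem. Its rejection sampling argument and its logarithmic factor have counterparts in the work of Ma et al. (2024) on Gaussian data missing not at random. The separating test counts tail exceedances, in the spirit of Donoho and Jin (2004).

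We close with notation. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{sp}$, and $s_j(\cdot)$ is the $j$th largest singular value. A data matrix $X$ has first $t$ rows $X_t$ and $i$th column $X^i$. The letter $M$ denotes a finite constant that may change between occurrences, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. Limits are taken as $T\to\infty$, with $N$ and the parameters allowed to depend on $T$.

## 2 Econometric Setup & Tests

The target and the universe of $N$ candidate series follow

$$y_{t+1}=\theta'w_t+\beta'f_t+u_{t+1}=\delta'z_t+u_{t+1},\qquad x_t=\Lambda f_t+e_t. \tag{2.1}$$

The observed predictors $w_t$ may include lags of $y_t$. The $r$ factors $f_t$ are latent, $z_t=(w_t',f_t')'$ has fixed dimension, and $\|\beta\|\le M$. In stacked form, $X=F\Lambda'+E$ is $T\times N$, and $\Lambda$ has rows $\lambda_i'$. The null hypothesis is $\beta=0$.

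Let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, and $n=T-k_0$. Sums over $t$ run over the forecast origins $k_0,\dots,T-1$.

Fix $\kappa\in(0,1)$. The admissible panels are

$$\mathcal A=\{A=\operatorname{diag}(a_1,\dots,a_N):\ a_i\in[0,1],\ \Lambda'A\Lambda\succeq\kappa\,\Lambda'\Lambda\}. \tag{2.2}$$

Let $\mathcal S\subset\mathcal A$ contain those with $a_i\in\{0,1\}$, which we identify with subsets $S$ of the series. With one factor and equal loadings, $\mathcal S$ consists of all sub-panels with at least $\kappa N$ series.

Given $A$, the forecaster extracts the first $r$ PCs of $X_tA^{1/2}$ at each origin $t$. She regresses $y_{s+1}$ on $w_s$ and these components over $s<t$ and forecasts $y_{t+1}$, with error $\widehat u_{2,t+1}(A)$. The recursive regression on $w_s$ alone has error $\widetilde u_{1,t+1}$.

### 2.1 Tests for Forecast Encompassing and Accuracy: A Common Form

For $\vartheta\in\{0,1\}$, define

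$$G(A)=\frac1{\sqrt n}\sum_t\Big[c_{1,t}\widetilde u_{1,t+1}^2-c_t\widehat u_{2,t+1}^2+(1-\vartheta)c_t(\widetilde u_{1,t+1}-\widehat u_{2,t+1})^2\Big],\qquad g(A)=\frac{G(A)}{\gamma\,\widehat\phi(A)}, \tag{2.3}$$

where $\widehat\phi^2(A)$ is the sample variance of $\widehat u_{2,t+1}^2(A)$. The weights are non-random, uniformly bounded and of uniformly bounded total variation, with

$$c_t\ge0,\qquad \frac1n\sum_tc_{1,t}=\frac1n\sum_tc_t\to\bar c>0,\qquad \frac1n\sum_t(c_{1,t}-c_t)^2\to\gamma^2>0 .$$

We write $G_f$ and $g_f$ for the infeasible versions that use $f_t$.

**Example 1.** The accuracy test of Pitarakis (2025) has $\vartheta=1$, $c_{1,t}=(n/l_1)1\{t<k_0+l_1\}$ and $c_t=(n/l_2)1\{t<k_0+l_2\}$. Averaging these weights over $l_1$ or $l_2$ gives the third and fourth statistics in MS, and setting $\vartheta=0$ gives the power-enhanced versions. The encompassing test of Pitarakis (2023) has $\vartheta=0$ and $c_{1,t}=1-c_t$, with $c_t=n/(4m_0)$ at the first $m_0$ origins and $c_t=n/(4(n-m_0))$ afterwards.

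**A.1 (Forecast Error).** The variables $(z_t,e_t,u_t)$ are adapted to a filtration $\mathcal F_t$. The process $\{u_t\}$ is stationary and ergodic, with a law that does not depend on $T$. Moreover, $\mathbb E(u_{t+1}|\mathcal F_t)=0$, $\mathbb E(u_{t+1}^2|\mathcal F_t)=\sigma^2$, $\mathbb E(u_{t+1}^4|\mathcal F_t)\le M$ and $\phi^2=\operatorname{Var}(u_t^2)>0$.

**A.2 (Factors and Predictors).** $\mathbb E\|z_t\|^4\le M$ and $\max_{t\le T}\|T^{-1}\sum_{s\le t}(z_sz_s'-\Sigma_z)\|=O_p(T^{-1/2})$. The eigenvalues of $\Sigma_z$ lie in $[1/M,M]$, and its factor block is $I_r$.

**A.3 (Loadings).** $\Lambda$ is non-random, $\|\lambda_i\|\le M$, and the smallest eigenvalue $\ell$ of $\Lambda'\Lambda$ is positive.

**A.4 (Idiosyncratics).** $\mathbb Ee_{i,t}^4\le M$ and $\|E\|_{sp}^2=O_p(N+T)$. For every $i$ and every time interval $I$, $\mathbb E\|\sum_{s\in I}f_se_{i,s}\|^4\le M|I|^2$.

**A.5 ($N,T$ Expansion Rates).** $\ell\ge T^{\epsilon_0}(N/T+T/N)$ for some $\epsilon_0>0$.

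The factors may have different strengths, and the idiosyncratics may be serially and cross-sectionally dependent. Unlike MS, we allow the panel to depend on current and past forecast errors. On the other hand, we impose conditional homoskedasticity and bounded, non-random loadings. If $N\asymp T$ and $\ell\asymp N^\alpha$, then A.5 holds for every $\alpha>0$.

### 2.2 Tests for Forecast Encompassing and Accuracy: Selected Panels

Let $h_i=\lambda_i'(\Lambda'\Lambda)^{-1}\lambda_i$ and define

$$\Xi=\left(\frac1{\sqrt\ell}\sum_{i=1}^N\sqrt{h_i}+\frac N{\ell\sqrt T}\right)^2. \tag{2.4}$$

Since $\sum_ih_i=r$ and $h_i\le M/\ell$, A.5 gives $1/M\le\Xi\le MN/\ell$.

To see where the index comes from, take $r=1$. Series $i$ enters the estimated factor with weight close to $\widehat\lambda_i/\ell$. In a fixed panel, the chance correlations between the idiosyncratics and future forecast errors largely cancel. Selection can align their signs, so that the absolute weights add up. The estimate $\widehat\lambda_i$ has typical size $|\lambda_i|+T^{-1/2}$, which produces the two terms in (2.4).

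**Theorem 1.** *Let A.1–A.5 hold.*

*(i) If $\beta=0$, then $\sup_{A\in\mathcal A}\sqrt n\,|G(A)-G_f|=O_p(\Xi)$.*

*(ii) If $\Xi=o(\sqrt T)$ and $\beta=\beta^0T^{-1/4}$ for a fixed $\beta^0$, possibly zero, then*

$$\sup_{A\in\mathcal A}|g(A)-g_f|=o_p(1).$$

*For any $\widehat A\in\mathcal A$, however it depends on the data,*

$$g(\widehat A)-\frac{(2-\vartheta)\bar c\sqrt{1-\pi_0}}{\gamma\phi}\,\beta^{0\prime}\Sigma_{f\cdot w}\beta^0\to_d\mathcal N(0,1),\qquad \Sigma_{f\cdot w}=I_r-\Sigma_{wf}'\Sigma_w^{-1}\Sigma_{wf}.$$

**Proof:** Supplement (Section S3).

The normal limit is generated by $u_{t+1}^2-\sigma^2$, which is common to all panels. Theorem 1 shows that everything specific to a panel is uniformly negligible. The rate conditions in Theorem 1 of MS imply A.5 and $\Xi=O(T^{1/4})$, so they lie inside the region covered here. The next result shows that the condition on $\Xi$ cannot be weakened for any pattern of one-factor loadings.

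**Theorem 2.** *Let A.1–A.5 hold with $r=1$ and $\beta=0$. Let the $e_{i,t}$ be i.i.d. standard normal and independent of $\{z_t,u_t\}$.*

*(i) If $\Xi\to\infty$, there is $c_*>0$ such that*

$$\mathbb P\Big(\max_{S\in\mathcal S}\sqrt n\,\{G(S)-G_f\}\ge c_*\Xi\Big)\to1 .$$

*(ii) For any fixed critical value $x$, $\mathbb P(\max_{S\in\mathcal S}g(S)>x)\to\bar\Phi(x)$ if and only if $\Xi=o(\sqrt T)$. This probability tends to one if $\Xi/\sqrt T\to\infty$.*

**Proof:** Supplement (Section S3).

The result holds for every $\kappa<1$. The panel constructed in the proof deletes only about a fraction $(1-\kappa)/2$ of the series, all of which have a chance out-of-sample correlation of the unfavorable sign.

### 2.3 A Limit for All Tests

Theorem 2 leaves open whether another statistic could do better. To answer this, let $\mathbb P_b$ denote the model

$$y_{t+1}=\theta y_t+u_{t+1},\qquad x_{i,t}=\lambda_i(f_t+b\,u_{t+1})+e_{i,t},\qquad t\le T-1, \tag{2.5}$$

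where $y_1=0$, $b\ge0$, and all $f_t,u_{t+1},e_{i,t}$ are independent standard normal.

This is an ordinary instance of (2.1). Its factor is $(f_t+bu_{t+1})/\sqrt{1+b^2}$ and its slope is $\beta=b/\sqrt{1+b^2}$. Its forecast error, $(u_{t+1}-bf_t)/(1+b^2)$, is independent of that factor. The null is $b=0$.

A *test* is now any collection of functions $\varphi_S\in\{0,1\}$ of $y$ and the reported columns $X^S$. It may be in-sample or out-of-sample, and it may use the identity of $S$ and the values of $\theta$ and $\lambda_1,\dots,\lambda_N$. We keep $\ell=\sum_i\lambda_i^2$.

**A.6 (Many Small Loadings).** The number $K$ of nonzero loadings diverges, $\max_i\lambda_i^2\le M\ell/K$, and $\ell\log K/K\to0$.

Define $x_*>0$ and $b_*$ by

$$\sum_{i=1}^N\lambda_i^2e^{-|\lambda_i|x_*}=\kappa\ell,\qquad b_*=\frac{x_*}{\sqrt{2T\log K}}. \tag{2.6}$$

**Theorem 3.** *Consider model (2.5) under A.6, with $b>0$.*

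*(i) Suppose $\limsup b/b_*<1$. Under $\mathbb P_0$ one can construct a random set $\widehat S$ with $\mathbb P_0(\widehat S\in\mathcal S)\to1$ and the following property. The law of $(\widehat S,y,X^{\widehat S})$ is within $o(1)$ in total variation of the law of $(S^*,y,X^{S^*})$ under $\mathbb P_b$, where $S^*$ is independent of the data. Consequently, every test satisfies*

$$\mathbb P_0\Big(\max_{S\in\mathcal S}\varphi_S=1\Big)\ge\min_{S\in\mathcal S}\mathbb P_b(\varphi_S=1)-o(1). \tag{2.7}$$

*(ii) Suppose $\liminf b/b_*>1$. Then there is a test for which the left side of (2.7) tends to zero and $\min_{S\in\mathcal S}\mathbb P_b(\varphi_S=1)\to1$.*

**Proof:** Supplement (Section S4).

The construction of $\widehat S$ uses the unobserved errors. The left side of (2.7), however, is attained by a researcher who simply tries every admissible sub-panel.

Under A.6, $Tb_*^2\asymp(\sum_i|\lambda_i|/\ell)^2/\log K$. Up to a logarithm, the first term of (2.4) is therefore a cost that every test must bear. The second term comes from the estimation of loadings by PC. Also, $Tb_*^2\to\infty$. A test that is consistent whenever $\sqrt T\,b\to\infty$, uniformly over fixed admissible panels, must thus have size tending to one under the search.

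**Remark 1.** Our results concern the search over panels. They do not cover searches over the number of factors, the benchmark, the sample split or the time weights. The lower bounds are proved for one factor and Gaussian idiosyncratics. The test in Theorem 3(ii) uses known parameters and serves to show that the boundary is exact.

## 3 Implications for Practice

Let $N\asymp T$, and let one factor have $K\asymp N^\omega$ equal nonzero loadings with $\ell\asymp N^\alpha$, where $0<\alpha\le\omega\le1$. In the Gaussian settings above, we obtain the following.

| Loadings | Order of $\Xi$ | Tests (2.3) keep their size iff | Order of $Tb_*^2$ |
|---|---|---|---|
| Dense: $\alpha<\omega=1$ | $N^{1-\alpha}$ | $\alpha>1/2$ | $N^{1-\alpha}/\log N$ |
| Intermediate: $\alpha<\omega<1$ | $N^{\omega-\alpha}+N^{1-2\alpha}$ | $\alpha>\max\{\omega-\frac12,\frac14\}$ | $N^{\omega-\alpha}/\log N$ |
| Sparse: $\alpha=\omega$ | $1+N^{1-2\alpha}$ | $\alpha>1/4$ | outside A.6 |

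For dense loadings, our condition is $N^{1-\alpha}/\sqrt T\to0$. MS use this restriction to obtain consistency of the recursive factor estimates in a fixed panel. Here it is exactly the condition under which their tests withstand panel selection.

A simple rule remains valid when $\Xi$ is not small relative to $\sqrt T$. Let

$$R^2(A)=1-\frac{\sum_t\widehat u_{2,t+1}^2(A)}{\sum_t\widetilde u_{1,t+1}^2},\qquad \operatorname{sh}(A)=\frac{s_r^2(XA^{1/2})}{NT}.$$

For standardized data, $\operatorname{sh}(A)$ is the variance of the last retained component as a share of the total variance of the universe. It requires only the reported panel and $N$.

**Proposition 1.** *Under A.1–A.5, reject when $nR^2(A)\operatorname{sh}(A)>\log T$. If $\beta=0$, the probability that some $A\in\mathcal A$ rejects tends to zero. If $T\|\beta\|^2\ell/(N\log T)\to\infty$, the probability that every $A\in\mathcal A$ rejects tends to one.*

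**Proof:** Supplement (Section S3).

For dense loadings satisfying A.6, this detection rate matches Theorem 3 up to logarithmic factors.

## 4 Conclusion

Recursive estimation does not remove the hindsight contained in the choice of a panel. Under our assumptions, its effect on cumulative forecast loss under the null is at most of order $\Xi$, and the Gaussian one-factor model shows that this order is sharp. When $\Xi=o(\sqrt T)$, the tests of Pitarakis absorb the entire search at no asymptotic cost. When loadings are numerous and small enough, selection can imitate a predictive factor, and no statistic computed from the reported panel can expose it.

---

# Mathematical Supplement

## S1 Notation and Auxiliary Results

In Sections S1–S3, A.1–A.5 are in force and **every stochastic order is uniform over $A\in\mathcal A$**. We write $\widetilde O_p(x)$ for $O_p(x\log^MT)$. Put

$$\rho=\frac{N+T}{T\ell},\qquad \varepsilon=T^{-\min\{\epsilon_0/2,\,1/4\}}.$$

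Then $\widetilde O_p(\varepsilon)=o_p(1)$, and A.4–A.5 give

$$\|E\|_{sp}=O_p(\sqrt{T\rho\ell}),\qquad \ell^{-1/2}\le\sqrt\rho\le M\varepsilon,\qquad \rho\sqrt\ell\le M\varepsilon\sqrt{N/T}. \tag{S.1}$$

Besides the inequalities of Doob and Burkholder, we use two facts about a martingale sum $Y$ with predictable quadratic variation $\langle Y\rangle$. First, $\mathbb E|Y|\le M\,\mathbb E\langle Y\rangle^{1/2}$ (Burkholder and Gundy, 1970). Second, $\langle Y\rangle=O_p(x^2)$ implies $Y=O_p(x)$ (Lenglart, 1977).

A *path* is a sequence of matrices $Y=(Y_t)_{t=k_0}^T$, with $\Delta Y_t=Y_{t+1}-Y_t$. Let $L=\lceil\log_2n\rceil$. For $0\le j\le L$, the level-$j$ blocks are the intervals $[s,s')$ with $s=k_0+i2^j<T$, $i\ge0$, and $s'=\min(s+2^j,T)$. Define

$$|Y|_\infty=\max_t\|Y_t\|,\qquad [Y]^2=\max_j\sum_{[s,s')\text{ of level }j}\|Y_{s'}-Y_s\|^2,\qquad \|Y\|_\diamond=|Y|_\infty+[Y].$$

Let $D_t$ be the $T\times T$ projection onto the first $t$ coordinates.

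**Lemma S1.** *For conformable paths, the following hold.*

*(a) $[YY^*]\le|Y|_\infty[Y^*]+[Y]|Y^*|_\infty$, so $\|\cdot\|_\diamond$ is submultiplicative. Also $[Y^{-1}]\le|Y^{-1}|_\infty^2[Y]$ and $[Y]^2\le2|Y|_\infty\sum_t\|\Delta Y_t\|$.*

*(b) $\|\sum_tY_t\Delta Y_t^*\|\le ML\|Y\|_\diamond\|Y^*\|_\diamond$.*

*(c) For a path $V$ of $N\times r$ matrices, each of $\|(D_tEV_t)_t\|_\diamond$, $\|(D_{t-1}EV_t)_t\|_\diamond$ and $(\sum_t\|V_t'e_t\|^2)^{1/2}$ is at most $M\|E\|_{sp}(|V|_\infty+L[V])$.*

*(d) If $\mathbb E\|Y_{k_0}\|^4\le x^4$ and $\mathbb E\|Y_{s'}-Y_s\|^4\le x^4(s'-s)^2/T^2$ for all $s<s'$, then $\mathbb E|Y|_\infty^4\le Mx^4$ and $\mathbb E\|Y\|_\diamond^4\le MLx^4$.*

*(e) If $Y$ is a martingale, then $\mathbb E\|Y\|_\diamond^2\le ML\,\mathbb E\|Y_T\|^2$.*

*(f) For independent paths $Y^{(i)}$, $\mathbb E\|\sum_i(Y^{(i)}-\mathbb EY^{(i)})\|_\diamond^2\le ML^2\sum_i\mathbb E\|Y^{(i)}\|_\diamond^2$.*

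**Proof.** Part (a) follows from the identities for differences of products and inverses, and from $\|Y_{s'}-Y_s\|\le2|Y|_\infty$.

For $t<T$, let $t(j)$ be the left endpoint of the level-$j$ block containing $t$. Then $t(0)=t$ and

$$Y_{t(j)}=Y_{k_0}+\sum_{i=j}^{L-1}(Y_{t(i)}-Y_{t(i+1)}). \tag{S.2}$$

On each level-$i$ block, the $i$th summand is constant. It equals either zero or the increment of $Y$ over the preceding block.

For (b), insert (S.2) with $j=0$. By Cauchy–Schwarz, each level contributes at most $[Y][Y^*]$. The initial term contributes at most $2|Y|_\infty|Y^*|_\infty$.

For (c), the increment of $D_tEV_t$ over $[s,s')$ is

$$D_{s'}E(V_{s'}-V_s)+(D_{s'}-D_s)EV_s .$$

The first term contributes at most $\|E\|_{sp}[V]$. At level $j$, the squared norms of the second sum to $\sum_t\|V_{t(j)}'e_{t+1}\|^2$. Every block of rows of $E$ has spectral norm at most $\|E\|_{sp}$, so (S.2) bounds the square root of this sum by $\|E\|_{sp}(|V|_\infty+L[V])$. The same argument with $e_t$ in place of $e_{t+1}$ gives the other two bounds.

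For (d), there are at most $2^{L-j}$ blocks at level $j$. The largest increment at that level therefore has $L^4$ norm at most $Mx2^{(j-L)/4}$. Summing over $j$ in (S.2) bounds $|Y|_\infty$. By Minkowski's inequality, the sum of squared increments at each level has $L^2$ norm at most $x^2$. Hence $\mathbb E[Y]^4\le(L+1)x^4$.

Part (e) follows from Doob's inequality and the orthogonality of increments.

For (f), let $\|Y\|_H^2$ be $\|Y_{k_0}\|^2$ plus the sum of squared increments over all blocks of all levels. This is a Hilbert norm, so variances add. By (S.2), each of $\|Y\|_H$ and $\|Y\|_\diamond$ is at most $M\sqrt L$ times the other. ∎

We now introduce paths that do not depend on $A$:

$$m_t^z=\frac1{\sqrt T}\sum_{s<t}z_su_{s+1},\qquad m_t=\frac1{\sqrt T}\sum_{s<t}e_su_{s+1},\qquad R_t^0=\frac1tE'D_tF,\qquad Q_t=(\Lambda+R_t^0)(\ell\Lambda'\Lambda)^{-1/2}.$$

Denote the entries of $m_t$ by $m_{i,t}$ and the rows of $Q_t$ by $q_{i,t}'$. Set $\bar q_i=\sqrt{h_i/\ell}+1/(\ell\sqrt T)$, so that

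$$\sum_i\bar q_i=\sqrt\Xi,\qquad \sum_i\bar q_i^2\le M/\ell .$$

By Burkholder's inequality and A.4, Lemma S1(d) applies with $x=M$ to $m^z$, to each $m_i$, and to each $T^{-1/2}\sum_{s\le t}f_se_{i,s}$. By (a), the paths $T/t$ and $c_t$ (with $c_T=c_{T-1}$) have bounded $\diamond$-norm. Therefore

$$\mathbb E|q_i|_\infty^4\le M\bar q_i^4,\quad \mathbb E\|q_i\|_\diamond^4\le ML\bar q_i^4,\quad \|m\|_\diamond=\widetilde O_p(\sqrt N),\quad \|R^0\|_\diamond=\widetilde O_p(\sqrt{N/T}). \tag{S.3}$$

The effect of the search is carried by two paths that are linear in $A$:

$$\xi_t=\sum_ia_i\,q_{i,t}m_{i,t},\qquad \widetilde\xi_t=\sum_ia_i\sum_{s=k_0}^{t-1}q_{i,s}\Delta m_{i,s}.$$

By (S.3), (a) and (e), each of the two paths multiplying $a_i$ has expected squared $\diamond$-norm at most $ML\bar q_i^2$. Also $\mathbb E|q_im_i|_\infty\le M\bar q_i$. Since $a_i\le1$, the triangle inequality gives

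$$|\xi|_\infty=O_p(\sqrt\Xi),\qquad \|\xi\|_\diamond+\|\widetilde\xi\|_\diamond=\widetilde O_p(\sqrt\Xi). \tag{S.4}$$

Finally, A.2 and the last inequality in (a) give

$$\Big\|\Big(T^{-1}\sum_{s<t}z_sz_s'-\frac tT\Sigma_z\Big)_t\Big\|_\diamond=O_p(T^{-1/4}), \tag{S.5}$$

and the same holds for sums over $s\le t$.

## S2 Theoretical Results I: Recursive PCA over All Panels

**Lemma S2.** *With probability tending to one, for all $A\in\mathcal A$ and $k_0\le t\le T$, the first $r$ PCs of $X_tA^{1/2}$ span the column space of $F_t+E_tV_t$, where*

$$V_t=A(Q_t+\widetilde Q_t)\Gamma_t,\qquad \|\widetilde Q\|_\diamond=\widetilde O_p\big(\varepsilon\sqrt{\Xi/N}\big),\qquad \|\Gamma-\Gamma^0\|_\diamond=O_p(\varepsilon).$$

*Here $\Gamma^0=(\ell\Lambda'\Lambda)^{1/2}(\Lambda'A\Lambda)^{-1}$ satisfies $\|\Gamma^0\|_{sp}\le1/\kappa$. For this path $V$, the three quantities in Lemma S1(c) are $O_p(\sqrt{T\rho})$.*

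**Proof.** Let $B=A^{1/2}$, $H=(\Lambda'A\Lambda)^{-1/2}$ and $U_0=B\Lambda H$. The columns of $U_0$ are orthonormal, and (2.2) gives

$$\|H\|_{sp}\le(\kappa\ell)^{-1/2},\qquad \|(\Lambda'\Lambda)^{1/2}H\|_{sp}\le\kappa^{-1/2},\qquad \|A\Lambda H\|_{sp}\le1. \tag{S.6}$$

This proves the bound on $\Gamma^0$.

*Step 1: a preliminary bound.* By Weyl's inequality, A.2 and (S.1), with probability tending to one and for all $A$ and $t$,

$$\sqrt{T\ell}/M\le s_r(X_tB)\le M\sqrt{T\ell},\qquad s_{r+1}(X_tB)\le\|E\|_{sp}<s_r(X_tB). \tag{S.7}$$

Let $U$ contain the first $r$ right singular vectors of $X_tB$. Since $(I-U_0U_0')BX_t'=(I-U_0U_0')BE_t'$,

$$\|(I-U_0U_0')U\|_{sp}\le\|E\|_{sp}/s_r(X_tB)=O_p(\sqrt\rho).$$

We may therefore define $V_t=BU(U_0'U)^{-1}H$. It satisfies $\Lambda'V_t=I_r$ and $|V|_\infty=O_p(\ell^{-1/2})$. The matrix $X_tV_t=F_t+E_tV_t$ spans the PC space.

*Step 2: a fixed-point equation.* Put

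$$\bar F_t=T^{-1/2}D_tF,\qquad \bar E_t=T^{-1/2}D_tEV_t,\qquad P_t=\bar F_t'(\bar F_t+\bar E_t).$$

We have $\|\bar F\|_\diamond=O_p(1)$ and $|\bar E|_\infty=O_p(\sqrt\rho)$. Thus $P_t=(t/T)I_r+o_p(1)$ uniformly in $t$. Define

$$R_t=T^{-1/2}E'(\bar F_t+\bar E_t)P_t^{-1},\qquad\text{so that}\qquad |R|_\infty=O_p(\sqrt{\rho\ell}).$$

Direct multiplication gives $X_t'X_tV_t=T(\Lambda+R_t)P_t$. By the eigenvector equation, $AX_t'X_t$ maps the column space of $V_t$ onto itself. That space is therefore spanned by $A(\Lambda+R_t)$. The normalization $\Lambda'V_t=I_r$ yields

$$V_t=A(\Lambda+R_t)H\Omega_tH,\qquad \Omega_t=(I_r+H\Lambda'AR_tH)^{-1}, \tag{S.8}$$

where $|\Omega-I_r|_\infty=O_p(\sqrt\rho)$ by (S.6).

*Step 3: variation over time.* Apply Lemma S1(a) to (S.8) and to the definition of $R$, and apply Lemma S1(c) to $\bar E$. This gives

$$[V]\le O_p(\ell^{-1})[R],\qquad [R]\le O_p(\sqrt{\rho\ell})(1+[\bar E]),\qquad [\bar E]\le O_p(\sqrt{\rho\ell})(\ell^{-1/2}+L[V]).$$

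Together they imply

$$[\bar E]\le O_p(\sqrt\rho)+O_p(L\rho)(1+[\bar E]).$$

Since $[\bar E]$ is finite and $L\sqrt\rho\to0$, we obtain $[\bar E]=O_p(\sqrt\rho)$. It follows that $[R]=O_p(\sqrt{\rho\ell})$ and $[V]=O_p(\sqrt{\rho/\ell})$. Lemma S1(c) now gives the last assertion of the lemma.

*Step 4: the expansion.* In (S.8), set

$$\Gamma_t=(\ell\Lambda'\Lambda)^{1/2}H\Omega_tH,\qquad \widetilde Q_t=(R_t-R_t^0)(\ell\Lambda'\Lambda)^{-1/2}.$$

Step 3 gives $\|\Omega-I_r\|_\diamond=O_p(\sqrt\rho)$, and (S.6) then gives the bound on $\Gamma-\Gamma^0$. Next,

$$R_t-R_t^0=R_t^0\Big(\frac tTI_r-P_t\Big)P_t^{-1}+T^{-1/2}E'\bar E_tP_t^{-1}.$$

By (S.3), (S.5) and Step 3, the two terms have $\diamond$-norms $\widetilde O_p(\varepsilon\sqrt{N/T})$ and $O_p(\rho\sqrt\ell)$. By (S.1), $\|\widetilde Q\|_\diamond=\widetilde O_p(\varepsilon\sqrt{N/T}/\ell)$. Finally, $\sqrt{N/T}/\ell\le\sqrt{\Xi/N}$. ∎

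## S3 Theoretical Results II: The Feasible Statistics

### S3.1 Expansion of the Forecast Errors

Write $\widehat u_{2,t+1}(A)=u_{t+1}-d_t$. Let $J=(0,I_r)'$, so that $J'z_t=f_t$, and put $\eta=\sqrt\Xi+\sqrt T\|\beta\|$.

**Lemma S3.**

*(i) $\sum_td_t^2=O_p(\Xi)+o_p(\eta^2)$ and $\sum_tc_tu_{t+1}d_t=O_p(\eta\sqrt\Xi)$.*

*(ii) $\widehat\phi(A)=\phi+o_p(1+\eta^2/\sqrt T)$.*

*(iii) If $r=1$, $\beta=0$ and $\Xi\to\infty$, then*

$$\sum_tc_t(2u_{t+1}d_t-\vartheta d_t^2)=(J'\Sigma_z^{-1}J)(\Gamma^0)^2\,\mathcal Q+o_p(\Xi),\qquad \mathcal Q=\sum_tc_t\frac Tt\,\xi_t\Big(2\Delta\widetilde\xi_t-\vartheta\frac{\xi_t}t\Big).$$

**Proof.** Forecasts depend only on the span of the regressors. At origin $t$ we may therefore use $z_s+JV_t'e_s$, with least squares coefficient $\widehat\delta_t$. Let $Z$ stack the $z_s'$, and put

$$\bar Z_t=T^{-1/2}D_{t-1}(Z+EV_tJ'),\qquad \widehat p_t=\sqrt T(\widehat\delta_t-\delta).$$

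Then

$$\widehat p_t=(\bar Z_t'\bar Z_t)^{-1}\big(m_t^z+JV_t'm_t-\bar Z_t'D_{t-1}EV_t\beta\big).$$

By (S.5), Lemma S2 and Lemma S1(a), the inverse differs from $(T/t)\Sigma_z^{-1}$ by $O_p(\varepsilon)$ in $\diamond$-norm. The term containing $\beta$ has $\diamond$-norm $O_p(\sqrt{T\rho}\|\beta\|)$. Lemma S2, (S.3) and (S.4) give $\|V'm-\Gamma^{0\prime}\xi\|_\diamond=\widetilde O_p(\varepsilon\sqrt\Xi)$. Hence, with

$$p_t=\frac Tt\Sigma_z^{-1}(m_t^z+J\Gamma^{0\prime}\xi_t),$$

we have

$$\|\widehat p-p\|_\diamond=\widetilde O_p(\varepsilon\eta),\qquad |p|_\infty=O_p(\sqrt\Xi),\qquad \|p\|_\diamond=\widetilde O_p(\sqrt\Xi). \tag{S.9}$$

Moreover,

$$\sqrt T\,d_t=\widehat p_t'z_t+(\sqrt T\beta+J'\widehat p_t)'V_t'e_t. \tag{S.10}$$

*Squared terms.* Lemma S2 gives $\sum_t\|V_t'e_t\|^2=O_p(T\rho)$. By (S.9) and (S.10),

$$\sum_t(d_t-T^{-1/2}p_t'z_t)^2=\widetilde O_p(\varepsilon^2\eta^2).$$

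This proves the first bound in (i). Applying Lemma S1(b) to $c_tp_tp_t'$ and the path in (S.5), we also obtain

$$\sum_tc_td_t^2=\frac1T\sum_tc_tp_t'\Sigma_zp_t+o_p(\eta^2). \tag{S.11}$$

*Linear terms.* By (S.10) and Lemma S2,

$$\sum_tc_tu_{t+1}d_t=\sum_tc_t\widehat p_t'\Delta m_t^z+\sum_tc_t(\sqrt T\beta+J'\widehat p_t)'\Gamma_t'\big(\Delta\widetilde\xi_t+\widetilde Q_t'A\Delta m_t\big).$$

By Lemma S1(b), replacing $(\widehat p,\Gamma,\widetilde Q)$ with $(p,\Gamma^0,0)$ costs $\widetilde O_p(\varepsilon\eta\sqrt\Xi)$. Thus

$$\sum_tc_tu_{t+1}d_t=\sum_tc_tp_t'\big(\Delta m_t^z+J\Gamma^{0\prime}\Delta\widetilde\xi_t\big)+\sqrt T\beta'\Gamma^{0\prime}\sum_tc_t\Delta\widetilde\xi_t+o_p(\eta\sqrt\Xi). \tag{S.12}$$

In the second term,

$$\Big\|\sum_tc_t\Delta\widetilde\xi_t\Big\|\le\sum_i\Big\|\sum_tc_tq_{i,t}\Delta m_{i,t}\Big\|=O_p(\sqrt\Xi).$$

The part of the first term that pairs $\xi$ with $\widetilde\xi$ is at most $M\sum_{i,j}\|Y_{ij}\|$ in absolute value, where

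$$Y_{ij}=\sum_tc_t\frac Tt\,m_{i,t}\,q_{i,t}q_{j,t}'\,\Delta m_{j,t}.$$

These are martingale sums that do not involve $A$. The Burkholder–Gundy and Hölder inequalities give

$$\mathbb E\|Y_{ij}\|\le M\,\mathbb E\Big[|m_i|_\infty|q_i|_\infty|q_j|_\infty\Big(\frac1T\sum_te_{j,t}^2\Big)^{1/2}\Big]\le M\bar q_i\bar q_j .$$

This part is therefore $O_p(\Xi)$. The same argument bounds the three parts containing $m^z$ by $O_p(1+\sqrt\Xi)$. This completes (i).

When $\beta=0$ and $\Xi\to\infty$, all parts of (S.11) and (S.12) containing $m^z$ are $o_p(\Xi)$. The remaining parts give (iii).

*Variance estimator.* By (S.10) and $\sum_t\|V_t'e_t\|^4\le(\sum_t\|V_t'e_t\|^2)^2$,

$$\Big(\frac1n\sum_td_t^4\Big)^{1/2}=O_p\Big(\frac{\eta^2}T(1+\sqrt T\rho)\Big)=o_p(\eta^2/\sqrt T).$$

The sample standard deviations of $\widehat u_{2,t+1}^2$ and $u_{t+1}^2$ differ by at most

$$2\Big(\frac1n\sum_tu_{t+1}^4\Big)^{1/4}\Big(\frac1n\sum_td_t^4\Big)^{1/4}+\Big(\frac1n\sum_td_t^4\Big)^{1/2}.$$

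The ergodic theorem now gives (ii). ∎

### S3.2 Proofs of Theorem 1 and Proposition 1

Write $\widetilde u_{1,t+1}=u_{t+1}-d_{1,t}$. By A.1–A.2, uniformly in $t$,

$$d_{1,t}=-\beta'(f_t-\Sigma_{wf}'\Sigma_w^{-1}w_t)+O_p(T^{-1/2})\|w_t\|.$$

In particular, $\sum_td_{1,t}^2=O_p(1+T\|\beta\|^2)$. Expanding the squares in (2.3) gives

$$\sqrt n\,G(A)=\sqrt n\,G_0+\sum_tc_t\big[2u_{t+1}d_t-\vartheta d_t^2-2(1-\vartheta)d_td_{1,t}\big], \tag{S.13}$$

where $G_0$ does not depend on the panel:

$$\sqrt n\,G_0=\sum_t\big[(c_{1,t}-c_t)u_{t+1}^2-2c_{1,t}u_{t+1}d_{1,t}+\{c_{1,t}+(1-\vartheta)c_t\}d_{1,t}^2\big].$$

For its three terms, use respectively $\sum_tc_{1,t}=\sum_tc_t$, Lenglart's inequality, and summation by parts with A.2. This yields

$$\sqrt n\,G_0=\sum_t(c_{1,t}-c_t)(u_{t+1}^2-\sigma^2)+(2-\vartheta)\beta'\Sigma_{f\cdot w}\beta\sum_tc_t+O_p(1+\sqrt T\|\beta\|). \tag{S.14}$$

The variables $u_{t+1}^2-\sigma^2$ are stationary ergodic martingale differences, and their weights have bounded variation. By the martingale central limit theorem, the first sum in (S.14), divided by $\sqrt n$, converges to $\mathcal N(0,\gamma^2\phi^2)$.

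Lemma S3(i), (S.13) and Cauchy–Schwarz give

$$\sqrt n\,|G(A)-G_0|=O_p(\eta\sqrt\Xi)+o_p(\eta^2). \tag{S.15}$$

Observed factors correspond to $E=0$. Hence (S.15) and Lemma S3 also apply to $G_f$ and its variance estimator.

If $\beta=0$, then $\eta^2=\Xi$, and Theorem 1(i) follows. Under the conditions of Theorem 1(ii), $\eta^2=O(\sqrt T)$ and $\eta\sqrt\Xi=o(\sqrt T)$. So $G(A)=G_0+o_p(1)$ and $\widehat\phi(A)=\phi+o_p(1)$ uniformly in $A$. Together with (S.14), this proves Theorem 1(ii).

For Proposition 1, take $c_{1,t}=c_t=\vartheta=1$ in (S.14) and (S.15), whose derivations do not use $\gamma>0$. With probability tending to one, $n^{-1}\sum_t\widetilde u_{1,t+1}^2$ lies in $[1/M,M]$. By (S.7), so does $\operatorname{sh}(A)N/\ell$ for all $A$.

Under the null, $nR^2(A)=O_p(\Xi)=O_p(N/\ell)$, so the statistic is uniformly $O_p(1)$. Under the stated alternative, $T\|\beta\|^2/\Xi\to\infty$, so that uniformly in $A$,

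$$\sum_t(\widetilde u_{1,t+1}^2-\widehat u_{2,t+1}^2)=n\beta'\Sigma_{f\cdot w}\beta\,(1+o_p(1)).$$

The statistic divided by $\log T$ then diverges uniformly. ∎

### S3.3 Proof of Theorem 2

*Step 1: the selected panel.* Let $\mathcal G$ be the $\sigma$-field generated by $\{z_t,u_t\}$. Put $f=(f_1,\dots,f_T)'$ and $u=(u_2,\dots,u_T,0)'$. Let $f^\circ$ and $u^\circ$ be the unit vectors in the directions of $D_{k_0-1}f$ and $(I-D_{k_0-1})u$. They are well defined with probability tending to one, and they are orthogonal. Given $\mathcal G$, the variables $\zeta_i=f^{\circ\prime}E^i$ and $\chi_i=u^{\circ\prime}E^i$ are therefore independent standard normal.

If $(\sqrt T\lambda_i+\zeta_i)\chi_i<0$, delete series $i$ with probability $1-\kappa$, using independent coins. Keep all other series. With $\bar\kappa=(1-\kappa)/2$,

$$\mathbb E(a_i\mid E,\mathcal G)=1-\bar\kappa+\bar\kappa\operatorname{sgn}(\sqrt T\lambda_i+\zeta_i)\operatorname{sgn}(\chi_i).$$

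The retained signal $\sum_ia_i\lambda_i^2$ has mean $(1+\kappa)\ell/2$ and variance at most $M\ell$. Since $\ell\to\infty$, the panel is admissible with probability tending to one. Lemma S3 is uniform in $A$, so it applies to this panel.

*Step 2: conditional means.* Gaussian integration gives

$$\mathbb E(a_iE^i|\mathcal G)=\mu_iu^\circ,\qquad \mathbb E(a_iE^iE^{i\prime}|\mathcal G)=(1-\bar\kappa)I+\nu_i(f^\circ u^{\circ\prime}+u^\circ f^{\circ\prime}),$$

where

$$\mu_i=\bar\kappa\sqrt{2/\pi}\,\{2\Phi(\sqrt T\lambda_i)-1\},\qquad \nu_i=2\bar\kappa\sqrt{2/\pi}\,\Phi'(\sqrt T\lambda_i).$$

Here $q_{i,t}=(\lambda_i+t^{-1}f'D_tE^i)/\ell$ and $m_{i,t}=T^{-1/2}u'D_{t-1}E^i$. Define $m^f=J'm^z$ and

$$v_t=T^{-1/2}u'D_{t-1}u^\circ,\qquad \Theta_t=\frac1\ell\sum_i\Big(\lambda_i\mu_i+\nu_i\frac{\|D_{k_0-1}f\|}t\Big).$$

Substitution yields

$$\mathbb E(\xi_t|\mathcal G)=\Theta_tv_t+\frac1{\ell t}\Big[(1-\bar\kappa)Nm_t^f+m_{k_0}^f\frac{f'D_tu^\circ}{\|D_{k_0-1}f\|}\sum_i\nu_i\Big],$$

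$$\mathbb E(\widetilde\xi_t|\mathcal G)=\sum_{s=k_0}^{t-1}\Theta_s\Delta v_s+\frac{(1-\bar\kappa)N}\ell\sum_{s=k_0}^{t-1}\frac{\Delta m_s^f}s .$$

By Lemma S1(a) and (e), the last term in each display has $\diamond$-norm $\widetilde O_p(N/(\ell T))=\widetilde O_p(\sqrt{\Xi/T})$.

*Step 3: fluctuations.* Given $\mathcal G$, the summands of $\xi$ and $\widetilde\xi$ are independent across $i$. Apply Lemma S1(f) conditionally and use $\sum_i\bar q_i^2\le M/\ell$. Both paths are then within $\widetilde O_p(\ell^{-1/2})$ of their conditional means in $\diamond$-norm. All errors in Steps 2 and 3 are thus $\widetilde O_p(\varepsilon\sqrt\Xi)$. Lemma S1(b) and (S.4) give

$$\mathcal Q=\sum_tc_t\frac Tt\Theta_t^2v_t\Big(2\Delta v_t-\vartheta\frac{v_t}t\Big)+o_p(\Xi).$$

*Step 4: the lower bound.* We have

$$x\{2\Phi(x)-1\}+2\Phi'(x)=\mathbb E|x+\zeta_1|\asymp1+|x|,\qquad \|D_{k_0-1}f\|^2/T\to_p\pi_0 .$$

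With probability tending to one, therefore, $\sqrt\Xi/M\le\Theta_t\le M\sqrt\Xi$ for all $t$. Since $\Theta$ is monotone, $\|\Theta\|_\diamond=O_p(\sqrt\Xi)$.

By A.1 and Doob's inequality, $v_t=\sigma(t-k_0)/\sqrt{nT}+O_p(T^{-1/2})$ uniformly in $t$. The path $v$ is monotone, so the remainder has $\diamond$-norm $O_p(T^{-1/4})$ by Lemma S1(a). Another application of Lemma S1(b) gives

$$\mathcal Q=\frac{\sigma^2}n\sum_tc_t\Theta_t^2\,\frac{t-k_0}t\Big(2-\vartheta\frac{t-k_0}t\Big)+o_p(\Xi).$$

The last factor is at least one. The weights $c_t$ are nonnegative and bounded, and their average tends to $\bar c>0$. Hence $\mathcal Q\ge\Xi/M$ with probability tending to one.

In Lemma S3(iii), $\Gamma^0\ge1$ and $J'\Sigma_z^{-1}J\ge1$. The term containing $d_td_{1,t}$ in (S.13) is $O_p(\sqrt\Xi)$. Applying the same lemma with $E=0$ gives $\sqrt n(G_f-G_0)=o_p(\Xi)$. This proves (i).

For (ii), sufficiency is Theorem 1. If $\Xi/\sqrt T$ does not tend to zero, pass to a subsequence on which it has a limit in $(0,\infty]$.

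If the limit is finite, Lemma S3(ii) and part (i) give $\max_Sg(S)\ge g_f+1/M$ with probability tending to one. The lower limit of the rejection probability then exceeds $\bar\Phi(x)$.

If the limit is infinite, the constructed panel has $G(S)\ge\Xi/(M\sqrt T)$ with probability tending to one, while $\widehat\phi(S)=o_p(\Xi/\sqrt T)$. Thus $g(S)\to_p\infty$. ∎

## S4 Theoretical Results III: The Boundary for All Tests

We prove Theorem 3. By changing the signs of series, we may assume $\lambda_i\ge0$. Put

$$\Psi(x)=\ell^{-1}\sum_i\lambda_i^2e^{-\lambda_ix},\qquad \bar\lambda=\sqrt{\ell/K}.$$

By A.6, $\lambda_i\le M\bar\lambda$. For any $v>0$, loadings below $v\bar\lambda$ contribute at most $v^2\ell$ to $\ell$. Therefore

$$e^{-M\bar\lambda x}\le\Psi(x)\le v^2+e^{-v\bar\lambda x},$$

and choosing $v^2=\kappa/2$ shows that $x_*\asymp1/\bar\lambda$.

Choosing $v=1/2$ shows that at least three quarters of $\ell$ comes from series with $\lambda_ix_*\in[1/M,M]$. Hence $x_*\asymp\sum_i\lambda_i/\ell$. It also follows that, for each fixed $\tau\in(0,1)$, there is $\varrho_\tau>0$ with

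$$\Psi((1-\tau)x_*)\ge\kappa+\varrho_\tau,\qquad \Psi((1+\tau/2)x_*)\le\kappa-\varrho_\tau. \tag{S.16}$$

In this section, $f$ and $u$ stack $f_t$ and $u_{t+1}$ over $t\le T-1$, and $\chi_i=u'E^i/\|u\|$.

**Proof of (i).** Choose $\tau$ such that eventually $b\le(1-\tau)^2b_*$. Set

$$p_i=e^{-(1-\tau)\lambda_ix_*},\qquad \mu_i=\lambda_ib\|u\|,\qquad \mathcal L_i=e^{\mu_i\chi_i-\mu_i^2/2}.$$

Given $(f,u)$, $\mathcal L_i$ is the likelihood ratio of $\mathcal N(\lambda_ibu,I)$ to $\mathcal N(0,I)$, evaluated at $E^i$.

Under $\mathbb P_0$, include series $i$ in $\widehat S$ with probability $\min\{1,p_i\mathcal L_i\}$, using independent coins. Under $\mathbb P_b$, include it in $S^*$ with probability $p_i$, independently of everything else.

The pair $(f,u)$ has the same law in both experiments and determines $y$. Condition on it. The outcome for series $i$ is either deletion or the value of $X^i-\lambda_if$, and these outcomes are independent across $i$. Relative to $\mathcal N(0,I)$, the retained values have sub-probability densities $\min\{1,p_i\mathcal L_i\}$ and $p_i\mathcal L_i$ in the two experiments.

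The total variation distance for series $i$ is therefore zero if $\lambda_i=0$. Otherwise it is at most the $\mathcal N(\lambda_ibu,I)$ probability that $p_i\mathcal L_i>1$, which is bounded by

$$\bar\Phi\Big(\frac{(1-\tau)x_*}{b\|u\|}-\mu_i\Big)\le\bar\Phi\Big(\frac{\sqrt{2\log K}}{1-\tau}\,\frac{\sqrt T}{\|u\|}-\mu_i\Big).$$

We have $\|u\|/\sqrt T\to_p1$ and $\max_i\mu_i=O_p(1/\sqrt{\log K})$. The sum of these $K$ bounds is thus $o_p(1)$. Total variation is subadditive over products and bounded by one, so the unconditional distance tends to zero.

The variable $\ell^{-1}\sum_{i\in S^*}\lambda_i^2$ has mean $\Psi((1-\tau)x_*)$ and variance at most $M/K$. By (S.16), $S^*$ is admissible with probability tending to one, and hence so is $\widehat S$. Finally,

$$\mathbb P_0\Big(\max_{S\in\mathcal S}\varphi_S=1\Big)\ge\mathbb P_0(\widehat S\in\mathcal S,\ \varphi_{\widehat S}=1)=\mathbb P_b(S^*\in\mathcal S,\ \varphi_{S^*}=1)+o(1).$$

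Since $S^*$ is independent of the data, (2.7) follows.

**Proof of (ii).** Choose $\tau$ such that eventually $b\ge(1+\tau)^3b_*$. Put $x_1=(1+\tau)x_*$ and $z_K=\sqrt{2\log K}/(1+\tau)$. The vector $u$ is a function of $y$ and $\theta$, so the test can use

$$W_S=\frac1{\ell\,\bar\Phi(z_K)}\sum_{i\in S}\lambda_i^2e^{-\lambda_ix_1}\,1\Big\{\frac{u'X^i}{\|u\|}>z_K\Big\}.$$

Let $W_S(x)$ be the same sum with indicators $1\{\chi_i>z_K-\lambda_ix/z_K\}$. It is nondecreasing in $x$, and

$$W_S=W_S\big(z_K(\zeta+b\|u\|)\big),\qquad \zeta=f'u/\|u\|\sim\mathcal N(0,1).$$

For non-random $x\in[0,x_1]$, the products $\lambda_ix$ are bounded. Mills' ratio then gives

$$\bar\Phi(z_K-\lambda_ix/z_K)=\bar\Phi(z_K)e^{\lambda_ix}(1+o(1))$$

uniformly in $i$. The $\chi_i$ are independent standard normal. Uniformly in $S$, therefore,

$$\mathbb EW_S(x)=\frac1\ell\sum_{i\in S}\lambda_i^2e^{-\lambda_i(x_1-x)}+o(1),\qquad \operatorname{Var}W_S(x)\le\frac M{K\bar\Phi(z_K)}\to0. \tag{S.17}$$

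By A.6, $x_*/z_K\to\infty$. Under $\mathbb P_0$, we thus have $z_K\zeta\le\tau x_*/2$ with probability tending to one. All summands of $W_S$ are nonnegative. On this event, (S.16) and (S.17) give

$$\max_SW_S\le W_{\{1,\dots,N\}}(\tau x_*/2)\le\kappa-\varrho_\tau+o_p(1).$$

Under $\mathbb P_b$, we have $z_K(\zeta+b\|u\|)\ge(1+\tau)^2x_*(1+o_p(1))$, which exceeds $x_1$ with probability tending to one. On this event $W_S\ge W_S(x_1)$. Uniformly over $S\in\mathcal S$, the latter has mean at least $\kappa-o(1)$ and vanishing variance.

The test $\varphi_S=1\{W_S>\kappa-\varrho_\tau/2\}$ therefore has both required properties. ∎

## References

Bai, J. and Ng, S. (2008). Forecasting economic time series using targeted predictors. *Journal of Econometrics* 146.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235.

Boivin, J. and Ng, S. (2006). Are more data always better for factor analysis? *Journal of Econometrics* 132.

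Burkholder, D. L. and Gundy, R. F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica* 124.

Clark, T. E. and McCracken, M. W. (2001). Tests of equal forecast accuracy and encompassing for nested models. *Journal of Econometrics* 105.

Clark, T. E. and McCracken, M. W. (2012). Reality checks and comparisons of nested predictive models. *Journal of Business & Economic Statistics* 30.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Freedman, D. A. (1983). A note on screening regression equations. *The American Statistician* 37.

Gonçalves, S., McCracken, M. W. and Perron, B. (2017). Tests of equal accuracy for nested models with estimated factors. *Journal of Econometrics* 198.

Gonzalo, J. and Pitarakis, J.-Y. (2024). Out-of-sample predictability in predictive regressions with many predictor candidates. *International Journal of Forecasting* 40. arXiv:2302.02866.

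Hansen, P. R. (2005). A test for superior predictive ability. *Journal of Business & Economic Statistics* 23.

Inoue, A. and Kilian, L. (2004). In-sample or out-of-sample tests of predictability: Which one should we use? *Econometric Reviews* 23.

Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B* 13.

Lo, A. W. and MacKinlay, A. C. (1990). Data-snooping biases in tests of financial asset pricing models. *Review of Financial Studies* 3.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Margaritella, L. and Stauskas, O. (2024). New tests of equal forecast accuracy for factor-augmented regressions with weaker loadings. arXiv:2409.20415.

Morico, A. and Stauskas, O. (2025). Robust tests for factor-augmented regressions with an application to the novel EA-MD-QD dataset. arXiv:2504.08455.

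Novy-Marx, R. (2015). Backtesting strategies based on multiple signals. NBER Working Paper 21329.

Pitarakis, J.-Y. (2023). Direct multi-step forecast based comparison of nested models via an encompassing test. Working paper.

Pitarakis, J.-Y. (2025). A novel approach to predictive accuracy testing in nested environments. *Econometric Theory* 41. arXiv:2008.08387.

White, H. (2000). A reality check for data snooping. *Econometrica* 68.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67.
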